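# Optimal Adaptive and Non-Adaptive Estimation in Weighted Group Testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each of $n$ items has a hidden non-negative weight. A query names a set and returns one of its items, drawn proportionally to weight, together with that weight. We determine how many queries are needed to estimate the total weight within a factor $1\pm\varepsilon$ with probability $1-\delta$. For small $\varepsilon$ the answer is $\log_2\log_2 n+\Theta(\varepsilon^{-2}\log(1/\delta))$, until this reaches order $n$. If all queries must be fixed in advance and $\delta$ is constant, it is $\Theta\big(\frac{\log n}{\varepsilon^2\log(1/\varepsilon)}\big)$. Both bounds improve on the adaptive $\tilde O(\log^3n/\varepsilon^2)$ bound of Acharya, Canonne and Kamath. The first also improves on the $O(\log\log n)+\tilde O(\varepsilon^{-4})$ bound that follows from work of Adar, Fischer and Levi. We give nearly matching bounds for every intermediate number of rounds.**

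Keywords: Group testing, Conditional sampling, Sum estimation, Adaptivity

## I. Introduction

A classical group test [1] reports whether a pool of items contains a defective one. Acharya, Canonne and Kamath [2] introduced a weighted version, modelled on conditional sampling [3, 4], in which a test returns a random member of the pool and its weight. Their main theorem estimates the total weight $W$ within $1\pm\varepsilon$ using $\tilde O(\log^3n/\varepsilon^2)$ adaptive queries. They gave lower bounds of $\Omega(\sqrt{\log\log n})$ in general and $\Omega(\log n)$ without adaptivity, and asked for the true complexity.

We answer this question in both settings. The adaptive complexity is $\log_2\log_2n+\Theta(\varepsilon^{-2}\log(1/\delta))$, with leading constant exactly one. The non-adaptive complexity is $\Theta(\varepsilon^{-2}\log n/\log(1/\varepsilon))$. In particular, adaptivity saves only a constant factor when $\varepsilon=n^{-\Omega(1)}$.

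*Relation with previous work:* The best earlier bound we know for arbitrary weights follows from Adar, Fischer and Levi [5]. They estimate the probability $w_x/W$ of a sampled element $x$ with an expected $O(\log\log n)+\tilde O(\varepsilon^{-4})$ conditional samples, and the label $w_x$ then gives $W$. They also prove an $\Omega(\log\log n)$ lower bound for their task. For weights in $\{0,1\}$, ordinary group tests already achieve $O(\log\log n+\varepsilon^{-2})$ [6], and the leading constant is studied in [7].

Without adaptivity, Ron and Tsur [8] use $\tilde O(\log n)\operatorname{poly}(1/\varepsilon)$ queries for weights in $\{0,1\}$, and Pradhan and Roy [9] state a bound of $O(\varepsilon^{-3}\log n+\varepsilon^{-6})$ for monotone weights. For arbitrary weights we know only of bounds polynomial in $n$, such as those of Beretta and Tětek [10].

Several of our ingredients are borrowed.

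- Comparing one element with a random set, whose density is found by binary search, comes from [11] and [5].
- Random sets of geometrically spaced densities are used for non-adaptive testing in [12, 13].
- Lemma 2 is in the spirit of priority sampling [14], and Lemma 3 is an identity of the acceptance-ratio type [15].
- We correct a noisy search by a random walk, as in [16], and remove bias by random truncation, as in [17].
- Our hard instances are random supports of unknown size, as in [2, 3, 18]. Their connection with binary search appears in [5].

The new ingredients are the two exact estimators of Sections V and VI, and a simulation of the oracle precise enough to give matching lower bounds.

*Motivation:* When a test is slow, tests are run in batches, and the number of batches can matter as much as the number of tests. The algorithm of [2] may need about $\log n$ batches. Our results show that one batch with fewer tests suffices, and they measure what further batches save.

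*Organization:* Sections II and III fix the model and tools. Section IV gives a crude one-round estimate. Section V contains the optimal adaptive algorithm, and Section VI the optimal non-adaptive one. Section VII treats a bounded number of rounds, and Section VIII proves the lower bounds.

## II. Problem Statement

The input is a list of weights $w_1,\dots,w_n\ge0$, with $n\ge2$. Write $W_T=\sum_{i\in T}w_i$ and $W=W_{[n]}$. A *labelled conditional query* on $T\subseteq[n]$ returns a pair $(i,w_i)$. The element $i\in T$ is drawn with probability $w_i/W_T$, or uniformly if $W_T=0$, using fresh randomness. An empty query is skipped and treated as returning weight zero.

Let $0<\varepsilon\le1/2$ and $0<\delta\le1/3$. An *$(\varepsilon,\delta)$-estimator* outputs $\hat W\in[(1-\varepsilon)W,(1+\varepsilon)W]$ with probability at least $1-\delta$ on every input. Its cost is its worst-case number of queries. It has *$r$ rounds* if it submits at most $r$ batches of queries, each chosen using only the answers to earlier batches. It is *non-adaptive* if $r=1$.

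## III. Preliminaries

We write $\log$ for $\log_2$ and put
$$L=\log n,\qquad m=\varepsilon^{-2},\qquad M=\varepsilon^{-2}\log(1/\delta).$$
The letter $C$ denotes a sufficiently large absolute constant. A query on $[n]$ reveals whether $W=0$, so in the upper bounds we assume $W>0$ and set $D(i)=w_i/W$. An *$\alpha$-sample* is a random subset of $[n]$ containing each element independently with probability $\alpha$. An algorithm that would divide by zero outputs $0$.

Besides Wald's identity and the Azuma–Hoeffding inequality, we use the following standard facts (see [19] for (i) and [20] for (iii)).

**Lemma 1:**

(i) If $X$ is a sum of independent $[0,1]$-valued variables with $\mathbb EX=\mu$, and $0<\gamma\le1$, then $\mathbb P[|X-\mu|\ge\gamma\mu]\le2e^{-\gamma^2\mu/3}$.

(ii) A non-negative martingale with mean $\mu$ ever exceeds $t\mu$ with probability at most $1/t$.

(iii) Any two distributions satisfy $d_{\rm TV}(P,Q)\le\sqrt{1-e^{-\mathrm{KL}(P\|Q)}}$, with the divergence in nats.

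## IV. Warmup: a crude estimate in one round

**Lemma 2:** For every integer $\Delta\ge1$, $O(1+L/\Delta)$ non-adaptive queries yield a number $\tilde W$ such that $2^{-\Delta}W\le\tilde W\le2^{12}W$ with probability at least $0.98$.

*Proof:* Let $\alpha_j=2^{-j\Delta}$. For each $0\le j\le\lceil\log(2n)/\Delta\rceil$, query 20 independent $\alpha_j$-samples. Let $\tilde W$ be the largest value of $w_y/\alpha_j$ over all levels $j$ and answers $y$ at that level.

If $\tilde W>2^{12}W$, then some $i$ belongs to a sample with $\alpha_j<2^{-12}D(i)$. Summing a geometric series for each $i$, this has probability at most $40\cdot2^{-12}<0.01$.

For the other direction, let $G_j=\{i:\alpha_{j+1}<D(i)\le\alpha_j\}$. These sets have total mass at least $1/2$. By Jensen's inequality, a query on an $\alpha_j$-sample returns a given $i\in G_j$ with probability at least
$$\frac{\alpha_jw_i}{w_i+\alpha_jW}\ge\frac{D(i)}2.$$
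So, except with probability $e^{-5}<0.01$, some answer at some level $j$ lies in $G_j$. In that case $\tilde W>2^{-\Delta}W$. ∎

## V. A $(\log\log n+O(\varepsilon^{-2}\log(1/\delta)))$-query algorithm

As in [2], it is enough to estimate $D(z)$ for one element $z$. Comparing $z$ with an $\alpha$-sample gives information about $D(z)/\alpha$, distorted by the unknown fluctuations of the sample's weight. We cancel the distortion with a second experiment, in which an element drawn from $D$ is added to the sample.

Fix $z$ with $w_z>0$. Let $A$ be an $\alpha$-sample and let $x\sim D$ be independent of it. Define

- $f(\alpha)$, the probability that a query on $A\cup\{z\}$ returns an element of $A$;
- $g(\alpha)$, the probability that a query on $A\cup\{x,z\}$ returns $z$.

Coincidences such as $z\in A$ or $x=z$ are allowed. Call $z$ an *anchor* if $D(\{i:w_i\le w_z\})\ge1/2$.

**Lemma 3:** Let $\lambda=\alpha/D(z)$. Then $f(\alpha)=\lambda g(\alpha)$. If $z$ is an anchor, then $\frac{\lambda}{\lambda+4}\le f(\alpha)\le\lambda$.

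*Proof:* The law of $A$ conditioned on $i\in A$ is the law of $A\cup\{i\}$. Therefore
$$f=\sum_i\alpha\,\mathbb E\frac{w_i}{W_{A\cup\{i,z\}}},\qquad g=\sum_i\frac{w_i}{W}\,\mathbb E\frac{w_z}{W_{A\cup\{i,z\}}},$$
so $f=\lambda g\le\lambda$. Let $h=\mathbb E[w_z/W_{A\cup\{z\}}]$. If $w_i\le w_z$, then $W_{A\cup\{i,z\}}\le2W_{A\cup\{z\}}$. Hence $g\ge h/4$ for an anchor. In the first experiment an answer outside $A$ must be $z$, so $1-f\le h\le4f/\lambda$. ∎

For an anchor, $\theta=\log(1/D(z))$ lies in $[0,\log(2n)]$. To *test* an integer $j\ge0$, run the first experiment once with $\alpha=2^{-j}$. Report *up* if the answer is in $A$, and *down* otherwise. The test is *wrong* if it reports up with $j>\theta$ or down with $j<\theta$. Since $\lambda=2^{\theta-j}$, Lemma 3 gives
$$\mathbb P[\text{the test of }j\text{ is wrong}]\le4\cdot2^{-|j-\theta|}.\tag{1}$$

A *$d$-bracket* is a pair of integers $0\le a<b$ with $a\le\theta+d$ and $b\ge\theta-d$. To *refine* it, test some integers strictly between $a$ and $b$, and regard $a$ as up and $b$ as down. Among these points, keep two consecutive ones of which the first is up and the second is down.

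Successive refinements never test an integer twice. Summing (1) over all integers at distance at least $d$ from $\theta$ shows that, except with probability $16\cdot2^{-d}$, all refinements are $d$-brackets. A $d$-bracket with $b=a+1$ has $|a-\theta|\le d+1$.

**Theorem 4 (Main upper bound):** Algorithm 1 is an $(\varepsilon,\delta)$-estimator making at most $\log\log n+O(\varepsilon^{-2}\log(1/\delta))$ queries.

> **Algorithm 1** ANCHORED-ESTIMATION
>
> 1. Query $[n]$ a total of $\lceil\log(4/\delta)\rceil$ times. Let $z$ be the heaviest answer.
> 2. Starting from $(a,b)=(0,\lceil\log(2n)\rceil)$, refine by testing $\lfloor(a+b)/2\rfloor$ until $b=a+1$.
> 3. Set $j=a$, and let $t=2\lceil C\log(1/\delta)\rceil+1$. Repeat $t$ times: test $j$, then move to $j+1$ on up and to $j-1$ on down. Let $j^*$ be the median of the $t$ tested positions.
> 4. With $\alpha=2^{-j^*}$, run each of the two experiments $\lceil CM\rceil$ times, obtaining frequencies $\hat f$ and $\hat g$. Output $w_z\hat f/(\alpha\hat g)$.

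*Proof:* The test of $0$ always reports up, so Step 3 never reaches a negative integer.

*Correctness:* The non-anchors form a set of mass less than $1/2$, and each is lighter than every anchor. So $z$ is an anchor except with probability $\delta/4$. With $d=\log(64/\delta)$, Step 2 ends with $|a-\theta|\le d+1$ except with further probability $\delta/4$.

In Step 3, let $E$ count the wrong tests made at distance at least $5$ from $\theta$. By (1), each step contributes to $E$ with conditional probability at most $1/8$. By Azuma–Hoeffding, $E\le t/5$ except with probability $\delta/4$.

The quantity $\max(|j-\theta|-6,0)$ is initially at most $d$. It increases only at steps counted by $E$, each time by at most one. It decreases by one at every correct test made at distance at least $7$. Hence at most $d+2E<t/2$ tests are made at distance at least $7$, and $|j^*-\theta|<7$.

Now $\lambda\in[2^{-7},2^7]$, so $f,g\ge1/513$ by Lemma 3. By Lemma 1(i), both frequencies have relative error at most $\varepsilon/3$ except with probability $\delta/4$. Since $W=w_zf/(\alpha g)$, the output is then within a factor $1\pm\varepsilon$ of $W$.

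*Query complexity:* Step 2 makes at most $\lceil\log\lceil\log(2n)\rceil\rceil=\log\log n+O(1)$ queries. The other steps make $O(M)$. ∎

### A. Adapting to the support size

Let $S=\{i:w_i>0\}$. An anchor has $\theta\le\log(2|S|)$. Begin Step 2 by testing $1,2,4,\dots$ until the first down, say at $b$, and then refine $(\lfloor b/2\rfloor,b)$. No integer is tested twice, so the same analysis applies and gives $b\le2(\theta+d)$.

Alternatively, repeatedly querying the complement of the elements already found determines $W$ in at most $|S|+1$ queries. Interleave the two procedures. With probability $1-\delta$, we obtain a correct estimate after
$$O\big(\min\{|S|,\ \log\log(2|S|)+M\}\big)$$
queries. This improves [2, Theorem 4] and removes its assumption that non-zero weights are at least $1/n$.

## VI. A non-adaptive algorithm

Without adaptivity we cannot insert an anchor into a query, and we do not know which density to use. We therefore try several densities, and use a random set $B$ in place of the anchor at each one. Spending $m$ queries at every power of two would cost $mL$.

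The saving comes from the fact that $O(m)$ queries on $B$ reveal most of its elements of weight at least $W_B/m$. Together these form a reference set of known weight. One density thus covers a range of weights of ratio about $m$, and $O(1+L/\log m)$ densities suffice.

**Theorem 5:** Algorithm 2 is a non-adaptive $(\varepsilon,1/3)$-estimator making
$$O\Big(\frac1{\varepsilon^2}+\frac{\log n}{\varepsilon^2\log(1/\varepsilon)}\Big)$$
queries.

Set $R=\lceil m\rceil$, $J=\lceil L/\log R\rceil$, $\alpha_j=R^{-j}$ and $s=2\lceil CR\rceil+1$.

> **Algorithm 2** ONE-ROUND-ESTIMATION
>
> *Queries, all fixed in advance:*
>
> 1. Run Lemma 2 with $\Delta=1$, obtaining $\tilde W$.
> 2. Query $[n]$ in two groups of $s$. Let $\tau$ be the median weight in the first group, and call $i$ *light* if $w_i\le\tau$. Let $\hat F$ be the fraction of light answers in the second group.
> 3. Draw independent uniform $u_i\in[0,1]$ and put $B_j=\{i:u_i\le\alpha_j\}$ for $0\le j\le J$. Query each $B_j$ a total of $s$ times. Let $Z_j$ be the set of answers, and let $\zeta_j=W_{Z_j}/\alpha_j$.
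> 4. For each $j$, make $s$ independent *probes*. A probe draws a fresh $\alpha_j$-sample $A$ and an independent integer $k$ with $\mathbb P[k\ge t]=t^{-2}$ for $t=1,2,\dots$. It queries $A\cup B_j$ a total of $k$ times.
>
> *Decoding:*
>
> 5. Call $j$ *usable* if $j=0$ or $\alpha_j\tilde W\ge2^{25}\tau$.
> 6. For each probe at a usable level $j$, let $A^-$ be the light part of $A$, and let $H=B_j\cup(A\setminus A^-)$. If no answer lies in $H$, set $U=V=0$. Otherwise:
>    - let $\sigma$ be the index of the first answer in $H$;
>    - let $N$ count the answers in $A^-$ among the first $\sigma$;
>    - let $I$ indicate that answer $\sigma$ lies in $Z_j$;
>    - set $U=\sigma^2N$ and $V=\sigma^2I$.
> 7. Summing over these probes, let $\bar U=\frac1s\sum\zeta_jU$ and $\bar V=\frac1s\sum V$. Output $\bar U/(\bar V\hat F)$.

The labels determine whether an answer is light, so Step 6 needs no further queries.

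*Proof:* Let $\Lambda$ be the total weight of the light elements. We show that $\bar U/\bar V$ estimates $\Lambda$, while $\hat F$ estimates $\Lambda/W$.

*Correctness of Steps 1 and 2:* The elements $i$ with $D(\{i':w_{i'}\le w_i\})<1/4$ have total mass below $1/4$. The median sample is one of them only if half the samples are. The same holds with the order of the weights reversed. By Lemma 2 and Chebyshev's inequality, with probability at least $0.96$ we have
$$W/2\le\tilde W\le2^{12}W,\qquad\Lambda\ge W/4,\qquad\sum_{i:w_i\ge\tau}w_i\ge W/4,$$
and $\hat F$ has relative error at most $\varepsilon/5$. Fix such an outcome. Then $\tau\ge W/(4n)$, and
$$\alpha_jW\ge2^{13}\tau\ \text{ for usable }j\ge1,\qquad\alpha_jW<2^{26}\tau\ \text{ for unusable }j.\tag{2}$$

*Correctness of Step 3:* We claim that, with probability at least $0.96$,
$$\frac{\alpha_jW}8\le W_{B_j}\le100\,\alpha_jW\ \text{ for all usable }j,\qquad\zeta:=\sum_{j\text{ usable}}\zeta_j\ge\frac W{16}.\tag{3}$$

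The sequence $W_{B_j}/\alpha_j$ is a martingale with mean $W$. By Lemma 1(ii), all the upper bounds hold except with probability $0.01$.

The lower bound is trivial for $B_0=[n]$. For $j\ge1$, the weight of the light part of $B_j$ has mean $\alpha_j\Lambda$ and variance at most $\alpha_j\tau\Lambda$. It is below half its mean with probability at most $16\tau/(\alpha_jW)$. By (2), these probabilities sum over usable $j\ge1$ to at most $32/2^{13}<0.01$.

To bound $\zeta$, assign to each $i$ with $w_i\ge\tau$ the largest usable level $j=j(i)$ such that $j=0$ or $\alpha_jW\ge2^{13}w_i$. Then
$$\alpha_{j(i)}W\le2^{26}Rw_i.\tag{4}$$
Indeed, if $j(i)=J$, the left side is at most $W/n\le4\tau$. Otherwise level $j(i)+1$ is unusable or violates the defining inequality, and either case gives (4).

Consider
$$Y=\sum_{i:w_i\ge\tau}\frac{w_i}{\alpha_{j(i)}}\mathbf 1[i\in B_{j(i)}].$$
Its terms are independent, and those with $j(i)=0$ are constant. Its mean is at least $W/4$, and its variance is at most $\sum_{j(i)\ge1}w_i^2/\alpha_{j(i)}\le2^{-13}W^2$. So $Y\ge W/8$ except with probability $2^{-7}<0.01$.

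Fix sets $B_j$ satisfying the bounds so far. By (4), an element $i\in B_{j(i)}$ is missing from $Z_{j(i)}$ with probability at most $\exp(-s/(100\cdot2^{26}R))\le0.005$. By Markov's inequality, the missing elements contribute more than $Y/2$ with probability at most $0.01$. Otherwise $\zeta\ge Y/2$, which proves the claim. Fix an outcome satisfying (3).

*Correctness of the probes:* Consider a probe at a usable level, and drop the subscript from $\alpha_j$, $B_j$ and $Z_j$. Extend its answers to an infinite sequence, so that $\sigma$, $N$ and $I$ are always defined. Then
$$U=\sigma^2N\,\mathbf 1[k\ge\sigma],\qquad V=\sigma^2I\,\mathbf 1[k\ge\sigma].$$
Averaging over $k$ gives
$$\mathbb EU=\mathbb EN,\qquad\mathbb EV=\mathbb EI,\qquad\mathbb EU^2\le\mathbb E\sigma^4,\qquad\mathbb EV^2=\mathbb E[\sigma^2I].$$

Given $A$, the variable $\sigma$ is geometric with mean $W_{A\cup B}/W_H$. The answer at time $\sigma$ is independent of $\sigma$ and is distributed as $D$ conditioned on $H$. Using Wald's identity for $N$,
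$$\mathbb E[N\mid A]=W_{A^-}/W_H,\qquad\mathbb E[I\mid A]=W_Z/W_H.$$
The set $H$ depends only on the non-light part of $A$, so it is independent of $A^-$. With $\kappa=\mathbb E[1/W_H]$, we get $\mathbb EU=\alpha\Lambda\kappa$ and $\mathbb EV=\alpha\zeta_j\kappa$. Jensen's inequality and (3) give $\kappa\ge1/(101\alpha W)$. Summing over the probes,
$$\mathbb E\bar U=\Lambda\,\mathbb E\bar V,\qquad\mathbb E\bar V\ge\frac{\zeta}{101W},\qquad\mathbb E\bar U\ge\frac\zeta{404}.\tag{5}$$

For the variances, let $X=W_{A^-}/(\alpha W)$. This is a sum of independent $[0,1]$-valued variables, by (2) if $j\ge1$ and trivially if $j=0$. Its mean is at most $1$, so $\mathbb Ee^X\le e^{e-1}$.

A geometric variable with mean $\mu$ has fourth moment at most $24\mu^4$. Since $\mathbb E[\sigma\mid A]\le1+8X$ by (3), we have $\mathbb E\sigma^4=O(1)$. It follows that
$$\mathbb EU^2=O(1),\qquad\mathbb EV^2\le(W_Z/W_B)\,\mathbb E\sigma^2=O(\zeta_j/W).$$
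The probes are independent, so
$$\operatorname{Var}\bar U=O(\zeta^2/s),\qquad\operatorname{Var}\bar V=O(\zeta/(sW)).$$
By (5) and $\zeta\ge W/16$, each variance is $O(1/s)$ times the corresponding squared mean. Thus $\bar U$ and $\bar V$ both have relative error at most $\varepsilon/5$, except with probability $0.02$. The output is then within a factor $1\pm\varepsilon$ of $\Lambda/(\Lambda/W)=W$.

*Query complexity:* Since $\mathbb Ek<2$, the expected number of queries is $O(L+s(J+1))$, which is within the stated bound. The actual number is known before any query is made. If it exceeds 100 times its expectation, we make no queries and output $0$. The total failure probability is at most $0.04+0.04+0.02+0.01<1/3$. ∎

## VII. Between the two: trading rounds for queries

Lemma 2 lets the search for $\theta$ begin in the same round in which the anchor is found.

**Theorem 6:** For every $r\ge2$ there is an $r$-round $(\varepsilon,1/3)$-estimator making
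$$O\big(r\,(\varepsilon^{-2}\log n)^{1/r}+\varepsilon^{-2}\big)$$
queries, with an absolute implied constant.

*Proof:* Let $k=\lceil(mL)^{1/r}\rceil$ and $\Delta=\lceil L/k\rceil$.

In the first round, run Lemma 2, let $z$ be the heaviest of seven samples from $D$, and store $\lceil Cm\rceil$ further samples. With probability at least $0.97$, $z$ is an anchor and $a\le\theta\le b$, where
$$a=\max\{0,\lfloor\log(\tilde W/w_z)\rfloor-12\},\qquad b=a+\Delta+13.$$

In each of the next $r-2$ rounds, refine with at most $k-1$ tests that cut the bracket into pieces of length at most $\lceil(b-a)/k\rceil$. The remaining length is at most $15+L/k^{r-1}$.

In the last round, refine by testing every interior integer. At the same time, for every integer $j$ in the bracket, run both experiments $\lceil Cm\rceil$ times with $\alpha=2^{-j}$, using the stored samples as the elements $x$.

Taking $d=11$, the final left endpoint is within $12$ of $\theta$, except with probability $0.01$. Given $z$ and the bracket before the last round, this endpoint is independent of the frequencies $\hat f,\hat g$. Output the estimate $w_z\hat f/(\alpha\hat g)$ computed at it. By Lemma 3, $f$ and $g$ are bounded below there by an absolute constant, so the estimate is correct with conditional probability at least $0.99$.

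The rounds cost $O(k+m)$, at most $k$ each, and $O(m+mL/k^{r-1})=O(m+k)$, respectively. ∎

## VIII. Lower bounds and discussion

**Theorem 7:** There are absolute constants $c,\varepsilon_0>0$ such that the following holds whenever $\varepsilon\le\varepsilon_0$, $\delta\le1/3$ and $M\le n$, even if all weights lie in $\{0,1\}$.

(a) Every $(\varepsilon,\delta)$-estimator makes at least $\log\log n+c\,\varepsilon^{-2}\log(1/\delta)$ queries.

(b) For $1\le r\le\log\log n$, every $r$-round $(\varepsilon,\delta)$-estimator makes at least $c\,r\big(\frac{\log n}{\varepsilon^2\log(1/\varepsilon)}\big)^{1/r}$ queries.

Thus Theorems 4 and 5 are optimal. If $M>n$, increasing $\varepsilon$ and $\delta$ in (a) shows that querying all singletons is optimal up to a constant.

Our inputs are indicator vectors of random sets $S$. A *transcript* consists of the algorithm's coins and the answers it receives. We assume that queries are non-empty, and that an algorithm halts if it receives an impossible sequence of answers. Since $n\ge\varepsilon_0^{-2}$, we may take $n$ to be large.

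### A. The cost of accuracy

Let $\varepsilon\le1/20$ and $p\le1/4$, and put
$$p'=(1+5\varepsilon)p,\qquad q^*=\frac{\ln(1/\delta)}{5000\,\varepsilon^2}.$$
Suppose $\varepsilon^2pn\ge60\log(1/\delta)$. By Lemma 1(i), the size of a $p$-sample or $p'$-sample is within a factor $1\pm\varepsilon$ of its mean, except with probability $\delta/100$. Also $(1+\varepsilon)^2p<(1-\varepsilon)^2p'$. Hence the transcripts of an $(\varepsilon,\delta)$-estimator on these two random inputs satisfy
$$d_{\rm TV}\ge1-2.02\,\delta.\tag{6}$$

**Lemma 8:** Fix $X\subseteq[n]$ and let $S=X\cup S'$, where $S'$ is either a $p$-sample or a $p'$-sample. For any algorithm making at most $q^*$ queries, the two transcript laws are at distance at most $1-2.5\delta$.

*Proof:* Answer a query on $T$ by scanning $T$ in uniformly random order until a member of $S$ is found. If there is none, return a uniform element with label $0$. Read each membership bit of $S'$ only when it is first needed.

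Each query reads at most one new bit equal to $1$. So at rate $p$ the expected number of bits read is at most $q^*/p$. By the chain rule and data processing, the divergence between the transcripts is at most
$$\frac{q^*}p\cdot\frac{(p'-p)^2}{p'(1-p')}\le50\varepsilon^2q^*=0.01\ln(1/\delta).$$
By Lemma 1(iii), it remains to check that $\delta^{0.01}\ge5\delta-6.25\delta^2$. For $\delta\le0.1$, the left side exceeds $5\delta$. For $0.1\le\delta\le1/3$, it exceeds $35/36$, the maximum of the right side. ∎

Apply (6) and Lemma 8 with $X=\emptyset$, $p=1/4$, and $8\varepsilon$ in place of $\varepsilon$. Under the hypotheses of Theorem 7, the number $q$ of queries therefore satisfies
$$q=\Omega(M).\tag{7}$$

### B. An oracle that only compares

From now on $\theta$ is a real parameter and $p=2^{-\theta}$. For the $t$-th query $T_t$, let $K_t$ be the number of distinct elements of $T_t$ returned with label $1$ in earlier rounds. Put
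$$\bar K_t=\max(K_t,1),\qquad b_t=\log(|T_t|/\bar K_t),\qquad\phi_t=2^{-|b_t-\theta|/2}.$$
The query is *large* if $b_t>\theta$, and *small* otherwise. The *potential* of a run is $\sum_t\phi_t$.

In the *real experiment*, $S$ is a $p$-sample and queries are answered truthfully. The *ideal experiment* instead answers as follows.

- A large query returns a uniform element of $T_t$, with label $1$.
- A small query with $K_t>0$ returns one of those $K_t$ elements uniformly, with label $1$.
- A small query with $K_t=0$ returns a uniform element of $T_t$, with label $0$.

At the end it sets $S=X\cup S'$, where $X$ is the set of answers to large queries and $S'$ is an independent $p$-sample.

**Lemma 9:** If the potential of an algorithm is always at most $\eta\le1$, then the real and ideal laws of the pair (transcript, $S$) are at distance at most $3\eta$.

*Proof:* Fix the algorithm's coins. Let $P$ and $Q$ be the real and ideal laws, and let $\pi$ be the law of a $p$-sample. Given an ideal transcript, a set $S\supseteq X$ has probability $\pi(S)p^{-|X|}$. Also $|X|$ is at most the number of large queries. Comparing the probabilities of the individual answers gives $P/Q\ge\prod_t\rho_t$ on the support of $Q$, where in the three cases above $\rho_t$ equals
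$$\frac{p|T_t|}{|S\cap T_t|},\qquad\frac{K_t}{|S\cap T_t|},\qquad\mathbf 1[S\cap T_t=\emptyset],$$
respectively. Therefore
$$d_{\rm TV}(P,Q)=\mathbb E_Q(1-P/Q)_+\le\mathbb E_Q\sum_t(1-\rho_t)_+.$$

Let $J_t$ count the large queries, in the round of $t$ or later, whose answer lies in $T_t$. Then $|S\cap T_t|\le K_t+J_t+|S'\cap T_t|$. Put $\nu_t=\max(p|T_t|,\bar K_t)$.

For a large query, $\nu_t=p|T_t|=\bar K_t\phi_t^{-2}$, and
$$(1-\rho_t)_+\le\frac{K_t+J_t+\big||S'\cap T_t|-\nu_t\big|}{\nu_t}.$$
The absolute value has mean at most $\sqrt{\nu_t}$. For a small query, $\nu_t=\bar K_t$ and $p|T_t|=\bar K_t\phi_t^2$, and
$$(1-\rho_t)_+\le\frac{J_t+|S'\cap T_t|}{\nu_t}.$$
In both cases the average over $S'$ is at most $\phi_t+\phi_t^2+J_t/\nu_t$.

Now let $u$ be a large query in the round of $t$ or later, possibly $u=t$. Condition on the history before the round of $u$, which determines both $T_t$ and $T_u$. The answer to $u$ lies in $T_t$ with probability
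$$\frac{|T_u\cap T_t|}{|T_u|}\le\sqrt{\frac{|T_t|}{|T_u|}}\le\phi_u\sqrt{p|T_t|}\le\phi_u\phi_t\nu_t.$$
Hence $\mathbb E_Q\sum_tJ_t/\nu_t\le\mathbb E_Q(\sum_t\phi_t)^2\le\eta^2$. The distance is at most $\eta+2\eta^2\le3\eta$. ∎

Set $\eta=\delta/100$. Divide each run of an estimator into a *first phase* followed by a *second phase*, by a rule that may depend on $\theta$ and on the history. Call the first phase *bad* if its potential exceeds $\eta$, or if more than $q^*$ queries can follow it.

**Lemma 10:** Suppose $M\le n^{1/4}$ and $\theta\in[2,L/2]$. For every $(\varepsilon,\delta)$-estimator, the first phase, run with ideal answers, is bad with probability $\beta\ge\delta/3$.

*Proof:* We have $\varepsilon^2pn\ge n^{1/4}\log(1/\delta)$, so (6) holds. Modify the estimator to abort just before any first-phase batch that would raise the potential above $\eta$. It also aborts before a second phase that can exceed $q^*$ queries.

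Let $\theta'=\log(1/p')\in[\theta-1,\theta]$. Every first-phase query still made has $|b_t-\theta|>1$. So the ideal first phase has the same law for $\theta$ and $\theta'$. Its potential with respect to $\theta'$ is at most $\sqrt2\eta$.

By Lemma 9, replacing the real first phase by the ideal one costs at most $3\eta$ in distance at rate $p$, and at most $5\eta$ at rate $p'$. Here the second phase is answered truthfully from $S$. Conditioned on the ideal first phase, Lemma 8 applies to the second. The real transcripts of the modified algorithm at the two rates are therefore within $1-2.5\delta+8\eta$ of each other.

Undoing the modification increases this distance by at most the probability of aborting at rate $p$, which is at most $\beta+3\eta$. With (6), this gives $\beta\ge0.48\delta-11\eta\ge\delta/3$. ∎

### C. Adaptive and non-adaptive lower bounds

*Proof of Theorem 7:* Let the estimator make at most $q$ queries. In (b) we may take $\delta=1/3$. If $M>n^{1/4}$, then (7) implies both parts: $\log L=o(M)$, and in (b) we have $L/\log m=O(1)$ and $rm^{1/r}=O(m)$. So assume $M\le n^{1/4}$.

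Fix the algorithm's coins. Also fix, for each query index, a uniform real number that the ideal oracle uses to make its choice. The ideal answers to a batch of $k$ queries then depend on $\theta$ only through its position among $k$ thresholds. They take at most $k+1$ values.

As $\theta$ varies, the ideal runs thus form a tree of batches. Let $N_r(q)$ be the largest total number of queries in such a tree with at most $r$ rounds and at most $q$ queries per run. We have $N_0=0$ and
$$N_r(q)+1\le\max_k\,(k+1)\big(N_{r-1}(q-k)+1\big).$$
By induction and the AM–GM inequality,
$$N_r(q)\le(1+q/r)^r-1.\tag{8}$$
Each query in the tree contributes at most $\int_{\mathbb R}2^{-|v|/2}\,dv<6$ to the integral of the potential over $\theta$. These bounds hold for every choice of the fixed randomness, and hence on average.

*Part (a):* Treat every query as its own round. Let the first phase consist of the first $q_0=\max(0,q-\lfloor q^*\rfloor)$ queries. It can be bad only through its potential. Integrate Lemma 10 over $\theta\in[2,L/2]$, and apply Markov's inequality and (8):
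$$\frac\delta3\Big(\frac L2-2\Big)\le\frac{6(2^{q_0}-1)}\eta.$$
So $q_0>0$ and $2^{q_0}=\Omega(\delta^2L)$. Consequently
$$q\ge\log L+q^*-2\log(1/\delta)-O(1).$$
For small enough $\varepsilon_0$, this is at least $\log L+q^*/2$.

*Part (b):* Let the first phase consist of the first $r-1$ rounds, together with the queries of round $r$ that have $|b_t-\theta|>2\log m$. The rest of round $r$ is the second phase. Reordering queries within a round does not affect the real experiment.

A query of round $r$ contributes at most $6/m$ to the integral of the first-phase potential. It belongs to the second phase for a set of $\theta$ of measure at most $4\log m$. Lemma 10 and Markov's inequality give
$$\frac19\Big(\frac L2-2\Big)\le\frac{6N_{r-1}(q)+6N_r(q)/m}\eta+\frac{4N_r(q)\log m}{q^*}.$$
Here $\eta$ is a constant and $q^*=\Theta(m)$. So either $N_r(q)=\Omega(mL/\log m)$, or $r\ge2$ and $N_{r-1}(q)=\Omega(L)$. In the second case, AM–GM, (7) and (8) give
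$$(1+2q/r)^r\ge(1+q)\Big(1+\frac q{r-1}\Big)^{r-1}=\Omega(mL).$$
In both cases $(1+2q/r)^r\ge c_1mL/\log m$ for an absolute constant $c_1\in(0,1]$. Hence
$$r+2q\ge c_1r\,(mL/\log m)^{1/r}.$$
Part (a) gives $r\le\log L\le q$, which completes the proof. ∎

## IX. Conclusion

Theorems 4, 5 and 7 determine the adaptive and non-adaptive query complexity of estimating the total weight, answering the question posed in [2]. For $2\le r\le\log\log n$ rounds, our upper and lower bounds differ by a factor $O((\log(1/\varepsilon))^{1/r})$, which we have not removed. Our algorithms query arbitrary sets, as the model permits, while the algorithm of [2] uses only intervals. We do not address the complexity under that restriction.

## References

[1] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, vol. 14, 1943.

[2] J. Acharya, C. L. Canonne, and G. Kamath, "Adaptive estimation in weighted group testing," in *Proc. ISIT*, 2015.

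[3] S. Chakraborty, E. Fischer, Y. Goldhirsh, and A. Matsliah, "On the power of conditional samples in distribution testing," in *Proc. ITCS*, 2013.

[4] C. L. Canonne, D. Ron, and R. A. Servedio, "Testing probability distributions using conditional samples," *SIAM J. Comput.*, vol. 44, 2015.

[5] T. Adar, E. Fischer, and A. Levi, "Optimal mass estimation in the conditional sampling model," in *Proc. SODA*, 2026. Bounds quoted from arXiv:2503.12518.

[6] M. Falahatgar, A. Jafarpour, A. Orlitsky, V. Pichapati, and A. T. Suresh, "Estimating the number of defectives with group testing," in *Proc. ISIT*, 2016.

[7] N. H. Bshouty, V. E. Bshouty-Hurani, G. Haddad, T. Hashem, F. Khoury, and O. Sharafy, "Adaptive group testing algorithms to estimate the number of defectives," in *Proc. ALT*, 2018.

[8] D. Ron and G. Tsur, "The power of an example: Hidden set size approximation using group queries and conditional sampling," arXiv:1404.5568.

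[9] P. Pradhan and S. Roy, "Distribution testing meets sum estimation," arXiv:2504.15153.

[10] L. Beretta and J. Tětek, "Better sum estimation via weighted sampling," in *Proc. SODA*, 2022.

[11] M. Falahatgar, A. Jafarpour, A. Orlitsky, V. Pichapati, and A. T. Suresh, "Faster algorithms for testing under conditional sampling," in *Proc. COLT*, 2015.

[12] G. Kamath and C. Tzamos, "Anaconda: A non-adaptive conditional sampling algorithm for distribution testing," in *Proc. SODA*, 2019.

[13] G. Kamath, "Tight bounds for equivalence testing with non-adaptive conditional samples," arXiv:2610.11145.

[14] N. Duffield, C. Lund, and M. Thorup, "Priority sampling for estimation of arbitrary subset sums," *J. ACM*, vol. 54, 2007.

[15] C. H. Bennett, "Efficient estimation of free energy differences from Monte Carlo data," *J. Comput. Phys.*, vol. 22, 1976.

[16] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, vol. 23, 1994.

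[17] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, vol. 63, 2015.

[18] J. Acharya, C. L. Canonne, and G. Kamath, "A chasm between identity and equivalence testing with conditional queries," *Theory of Computing*, vol. 14, 2018.

[19] M. Mitzenmacher and E. Upfal, *Probability and Computing*. Cambridge Univ. Press, 2005.

[20] J. Bretagnolle and C. Huber, "Estimation des densités: risque minimax," *Z. Wahrsch. Verw. Gebiete*, vol. 47, 1979.
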